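# A Rule of Three for Kernel Tests of Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a kernel equivalence test can certify from $n$ observations when nothing is assumed about their distribution. With the usual unbounded Stein kernels, it cannot certify that the kernel Stein discrepancy is below a margin, because every test of level $\alpha$ has power at most $\alpha$. We show that it can certify this once a small fraction of the distribution's mass is removed. The smallest such fraction is exactly $1-\alpha^{1/n}$, which is less than $3/n$ at the 5% level. With a smaller fraction, power is bounded away from one however wide the margin. With this fraction, a Bayesian bootstrap test has level $\alpha$ for every distribution, kernel, margin and sample size, and it attains the optimal local asymptotic power. The level guarantee holds for all $\alpha\le0.2846\ldots$, a range that is sharp, and it extends to two samples and the Maximum Mean Discrepancy. We also prove that the bootstrapped tests of Liu and Gandy, without modification, are valid in finite samples up to a total variation error of order $1/n$. Their one-sample normal test has no such guarantee with any error $o(n^{-1/2})$.

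## 1 Introduction

An equivalence test looks for evidence that the distribution $Q$ of independent observations $X_1,\dots,X_n$ is close to a nominal distribution $P$. For a discrepancy $D$ and a margin $\theta>0$, its hypotheses are
$$
H_0:\ D(Q,P)\ge\theta\qquad\text{against}\qquad H_1:\ D(Q,P)<\theta. \tag{1}
$$
Liu and Gandy (2026) take $D$ to be the kernel Stein discrepancy (KSD) or the Maximum Mean Discrepancy (MMD). They propose normal tests, which are powerful but can reject too often, and bootstrapped tests, which are conservative. Their level guarantees are limits for a fixed $Q$, and they note that uniform control would be preferable.

For the Stein kernels in their experiments, uniform control rules out any useful test. A small amount of mass placed far away makes the KSD large and will probably not appear in the sample. This is the obstruction of Bahadur and Savage (1956). It raises a basic question: *when a kernel equivalence test rejects, what has it established about $Q$?*

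A sample cannot speak for mass that it is unlikely to have seen. We therefore consider the claim that all but a fraction $\varepsilon$ of $Q$ is equivalent to $P$:
$$
H_1^\varepsilon:\ Q=(1-\varepsilon)R+\varepsilon R'\ \text{ for some distributions }R,R'\text{ with }D(R,P)<\theta. \tag{2}
$$
The null hypothesis $H_0^\varepsilon$ is its negation. We show that the critical fraction at level $\alpha$ is
$$
\varepsilon_n:=1-\alpha^{1/n}\le\frac{\log(1/\alpha)}{n}.
$$
This is the upper confidence limit for the probability of an event never seen in $n$ trials, known as the *rule of three* when $\alpha=0.05$ (Wilks, 1941; Hanley and Lippman-Hand, 1983).

That $\varepsilon_n$ is necessary is easy to see. That it suffices for an efficient test is less expected. The chance of missing a set of mass $\varepsilon_n$ is already $\alpha$, which seems to leave no error probability for ordinary sampling fluctuations. We prove that the two errors combine through their maximum and do not add.

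We make three contributions, collected in Table 1.

1. We introduce the *E-KSD-Dir* test, which uses Dirichlet weights. It has level $\alpha$ under $H_0^{\varepsilon_n}$ at every sample size, with no moment or boundedness assumption. It also matches the local power of the normal test, which is optimal. For unbounded kernels, no test with power approaching one can use a smaller fraction.
2. We extend the finite-sample guarantee and the lower bound to two samples, with the *E-MMD-Dir* test.
3. We show that the bootstrapped tests of Liu and Gandy certify equivalence up to total variation $O(1/n)$, again with no assumption on the distributions. Their normal KSD test does not, even for Gaussian data.

| Test | Finite-sample certificate | Local power | Reference |
|---|---|---|---|
| E-KSD-Normal | None within total variation $o(n^{-1/2})$ | Optimal | Theorem 4, Proposition 9 |
| E-KSD-Boot | Total variation $C_\alpha/n$ | Suboptimal | Theorems 4 and 5 |
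| E-KSD-Dir | Removal of mass $1-\alpha^{1/n}$ | Optimal | Theorems 3 and 4 |
| E-MMD-Boot | Total variation $C_\alpha/n$ and $C_\alpha/m$ | Not studied | Theorem 7 |
| E-MMD-Dir | Removal of mass $1-\alpha^{1/\min(n,m)}$ | See Remark 6.2 | Theorem 6 |

*Table 1: What each test certifies, uniformly over all distributions.*

Section 2 fixes notation and discusses earlier work. Sections 3 and 4 treat one and two samples. Section 5 concerns the choice of margin, and Section 6 gives examples that delimit the results. The longer proofs are in the appendices.

## 2 Background

Throughout, $\Phi$ is the standard normal distribution function, $\varphi$ is its density and $z_\alpha=\Phi^{-1}(\alpha)$. We write $\mathrm{TV}(R,Q)=\sup_A|R(A)-Q(A)|$.

### 2.1 Kernel Discrepancies and Their Tests

Both discrepancies are built from a feature map $\xi$, on which we place a single condition.

**Assumption 1.** The map $\xi:\mathbb R^d\to\mathcal H$ is measurable, takes values in a real separable Hilbert space, and does not depend on the observations being tested.

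This assumption is in force throughout. We call a distribution $R$ *embeddable* if $\int\|\xi\|\,dR<\infty$, and then write $\mu_R=\int\xi\,dR$.

For the KSD (Chwialkowski et al., 2016; Liu et al., 2016), let $s_p$ be the score of $P$ and take $\xi(x)=s_p(x)k(x,\cdot)+\nabla_xk(x,\cdot)$. Then $\mathrm{KSD}(R,P)=\|\mu_R\|$, and the Stein kernel is $u_p(x,y)=\langle\xi(x),\xi(y)\rangle$. The inverse multiquadric (IMQ) kernel $k(x,y)=(1+\|x-y\|^2/\lambda^2)^{-1/2}$ gives
$$
u_p(x,x)=\|s_p(x)\|^2+d/\lambda^2,
$$
which is unbounded whenever the score is. For the MMD (Gretton et al., 2012), take $\xi(x)=k(x,\cdot)$, so that $\mathrm{MMD}(R,S)=\|\mu_R-\mu_S\|$.

Let $Q_n$ be the empirical measure and $Q_n^*$ a multinomial resample of it. We refer to three tests of Liu and Gandy (2026), with exact bootstrap quantiles as in their theorems.

- *E-KSD-Boot* rejects if $\mathrm{KSD}(Q_n,P)+\gamma<\theta$, where $\gamma$ is the conditional $(1-\alpha)$-quantile of $\|\mu_{Q_n^*}-\mu_{Q_n}\|$.
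- *E-MMD-Boot* rejects if $\mathrm{MMD}(Q_n,P_m)+\eta<\theta$, where $\eta$ is that quantile for $\|\mu_{Q_n^*}-\mu_{Q_n}\|+\|\mu_{P_m^*}-\mu_{P_m}\|$ with independent resamples.
- *E-KSD-Normal* rejects if $\sqrt n\,(\mathrm{KSD}^2(Q_n,P)-\theta^2)<z_\alpha\hat\sigma$. Here $\hat\sigma^2$ is four times the sample variance of the numbers $r_i=(n-1)^{-1}\sum_{j\ne i}u_p(X_i,X_j)$.

### 2.2 Trimmings

We use two convex neighbourhoods of $Q$:
$$
\begin{aligned}
\mathcal T_\varepsilon(Q)&=\{R\text{ embeddable}:\ (1-\varepsilon)R\le Q\},\\
\mathcal V_\varepsilon(Q)&=\{R\text{ embeddable}:\ R\ll Q,\ \mathrm{TV}(R,Q)\le\varepsilon\}.
\end{aligned}
$$
The first consists of *trimmings* of $Q$ and is contained in the second. For $\varepsilon\in(0,1)$ it is nonempty, even if $Q$ has no moments. Set
$$
\mathrm{KSD}_\varepsilon(Q,P)=\inf_{R\in\mathcal T_\varepsilon(Q)}\mathrm{KSD}(R,P),
$$
so that $H_0^\varepsilon$ reads $\mathrm{KSD}_\varepsilon(Q,P)\ge\theta$.

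Trimming by $O(1/n)$ changes little when moments exist. Let $\nu=Q-(1-\varepsilon)R$ be the removed mass. Then $(1-\varepsilon)(\mu_Q-\mu_R)=\int(\xi-\mu_Q)\,d\nu$. If $\mathbb E_Q\|\xi\|^2<\infty$, the Cauchy–Schwarz inequality gives, uniformly over $R\in\mathcal T_\varepsilon(Q)$,
$$
(1-\varepsilon)\|\mu_Q-\mu_R\|\le\sqrt\varepsilon\,\Big(\int\|\xi-\mu_Q\|^2d\nu\Big)^{1/2}=o(\sqrt\varepsilon). \tag{3}
$$
So $\mathrm{KSD}_{\varepsilon_n}$ differs from the KSD by $o(n^{-1/2})$.

### 2.3 Dirichlet Weights

The Bayesian bootstrap (Rubin, 1981) weights the observations by an independent vector $W\sim\mathrm{Dirichlet}(1,\dots,1)$ with $n$ coordinates. We write $\Pr_W$ for probability over $W$ given the data.

Gaffke (2005) considered a version with one extra coordinate. For $z\in[0,\infty)^n$, let
$$
K_n(z)=\Pr\Big(\sum_{i=1}^nD_iz_i\le1\Big),\qquad (D_0,\dots,D_n)\sim\mathrm{Dirichlet}(1,\dots,1).
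$$
We use the following result, which Gaffke conjectured.

**Theorem 1** (Vlassis and Thomas, 2026; see Ming et al., 2026, Theorem 2.1). *If $Z_1,\dots,Z_n$ are independent and nonnegative with $\mathbb EZ_i\le1$ for all $i$, then $\Pr(K_n(Z)\le u)\le u$ for all $u\in[0,1]$.*

### 2.4 Other Related Work

For bounded means, finite-sample validity can be combined with asymptotic efficiency (Romano and Wolf, 2000). Ming et al. (2026) show that Gaffke's interval does so. Ramdas and Martinez-Taboada (2026) treat unbounded means, where the Bahadur–Savage theorem forces some restriction on the distributions. Gaffke's construction needs a known endpoint on which to place the extra weight. Our setting has no endpoint, and our main technical step removes the extra weight.

Munk and Czado (1998) and Álvarez-Esteban et al. (2008) assess the similarity of trimmed distributions on the line, asymptotically and with a fixed trimming fraction. The means of all trimmings form the zonoid region of Koshevoy and Mosler (1997). The closest work is Inouzhe (2026), who studies the trimmed MMD for bounded kernels and certifies that two distributions are *far apart*. We certify closeness, allow unbounded kernels and find the smallest possible fraction.

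Hore and Barber (2026) avoid a related impossibility for total variation by smoothing the distance. One can also change the kernel so that $u_p$ is bounded (Liu and Briol, 2025). Concentration bounds like those of Gretton et al. (2012) then give valid but conservative tests.

## 3 One-Sample Certificates with KSD

### 3.1 A Lower Bound

We begin with a quantitative form of the Bahadur–Savage argument, proved in Appendix B.1.

**Proposition 2.** *Suppose $\sup_xu_p(x,x)=\infty$, and let $\varepsilon\in[0,1)$ and $\theta>0$. If a possibly randomized test has level $\alpha$ under $H_0^\varepsilon$, then under every distribution it rejects with probability at most $\alpha(1-\varepsilon)^{-n}$. This remains true if $\mathcal V_\varepsilon$ replaces $\mathcal T_\varepsilon$ in the null hypothesis.*

Taking $\varepsilon=0$ shows that (1) has no nontrivial test. If $\varepsilon<\varepsilon_n$, power is bounded away from one whatever the margin. If $\varepsilon=c/n$ with $c<\log(1/\alpha)$, no sequence of tests is consistent, even at $Q=P$.

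### 3.2 A Dirichlet-Weighted Test

Define
$$
p_n=\Pr_W\Big(\sum_{i,j=1}^nW_iW_j\,u_p(X_i,X_j)\ge\theta^2\Big)=\Pr_W\Big(\Big\|\sum_{i=1}^nW_i\,\xi(X_i)\Big\|\ge\theta\Big). \tag{4}
$$
The *E-KSD-Dir* test rejects if $p_n\le\alpha$. It involves no trimming of the data and no tuning parameter. Each draw of $W$ costs one quadratic form, as in E-KSD-Boot.

Let $\alpha_*=0.2846\ldots$ be the solution in $(0,1)$ of
$$
\alpha_*\big(1+2\log(1/\alpha_*)\big)=1.
$$
Our main result is proved in Appendix B.2.

**Theorem 3** (Validity of E-KSD-Dir). *Let $n\ge1$, $\theta>0$ and $\varepsilon\in(0,1)$, with $(1-\varepsilon)^n\le\alpha_*$. For every $Q$ with $\mathrm{KSD}_\varepsilon(Q,P)\ge\theta$,*
$$
\Pr(p_n\le u)\le\max\{u,\,(1-\varepsilon)^n\},\qquad u\in[0,1]. \tag{5}
$$
*In particular, for every $\alpha\in(0,\alpha_*]$, the E-KSD-Dir test has level $\alpha$ under $H_0^{\varepsilon_n}$.*

The proof has three steps. First, the embeddings of the trimmings form a convex set that misses the open ball of radius $\theta$, so one direction separates the two. This is the intersection–union principle (Berger and Hsu, 1996).

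Second, we clip the projected observations at their unknown $(1-\varepsilon)$-quantile. This supplies the endpoint that Theorem 1 needs, and it enters only the analysis.

Third, on the logarithmic scale, Gaffke's extra weight is a shift by an exponential variable, while trimming is a deterministic shift. We show that the Bayesian bootstrap distribution function is log-concave on this scale. For such functions, the deterministic shift absorbs the random one.

**Remark 3.1** (Other convex claims). The proof uses only separation. It therefore applies unchanged to any open convex subset of a separable Banach space in place of the ball. For example, take any distribution on the line and any $\alpha\le\alpha_*$. The $(1-\alpha)$-quantile of the Bayesian bootstrap mean is a $1-\alpha$ upper confidence bound for the population mean with the top fraction $\varepsilon_n$ removed.

**Remark 3.2** (Finitely many draws). Draw $B$ copies of $W$, and reject if fewer than $j=\lfloor\alpha(B+1)\rfloor\ge1$ of them satisfy the event in (4). The rejection probability is $\Pr(p_n<U)$ for an independent $U\sim\mathrm{Beta}(j,B+1-j)$. Under $H_0^{\varepsilon_n}$, inequality (5) bounds it by
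$$
\mathbb E\max(U,\alpha)\le\alpha+\mathbb E(U-\mathbb EU)_+\le\alpha+\tfrac12\sqrt{\alpha/(B+2)}.
$$

Validity alone would be easy to obtain. Rejecting when $\max_i\|\xi(X_i)\|<\theta$ is also valid under $H_0^{\varepsilon_n}$, but is useless for realistic margins. The next result, proved in Appendix B.3, shows that E-KSD-Dir gives up no power to first order.

**Theorem 4** (Power of E-KSD-Dir). *Let $\alpha\in(0,\alpha_*]$. Suppose $\mathbb E_Qu_p(X,X)<\infty$, and put $V=\mathbb E_Q\|\xi(X)-\mu_Q\|^2$.*

1. *If $\mathrm{KSD}(Q,P)\ne\theta$, the test decides (1) incorrectly with probability at most*
$$
\frac{2V}{\alpha(n+1)\,(\theta-\mathrm{KSD}(Q,P))^2}.
$$

*Now let $\mathrm{KSD}(Q,P)=\theta$. Put $w(x)=\langle\mu_Q/\theta,\ \xi(x)-\mu_Q\rangle$ and suppose $\sigma^2=\mathbb E_Qw^2>0$.*

2. *We have $p_n=\Phi\big(\sum_iw(X_i)/(\sigma\sqrt n)\big)+o_P(1)$. The rejection probability tends to $\alpha$, and the test agrees with E-KSD-Normal with probability tending to one.*
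3. *Let $g$ be bounded, with $\mathbb E_Qg=0$ and $h=\mathbb E_Q[gw]/\sigma>0$. Under sampling from $(1-g/\sqrt n)\,dQ$, the power tends to $\Phi(z_\alpha+h)$. No tests of level $\alpha$ under $H_0^{\varepsilon_n}$ have larger limiting power. The limiting power of E-KSD-Boot is at most $\Phi(z_{\alpha/2}+h)$.*

### 3.3 The Multinomial Bootstrapped Test

The test of Liu and Gandy also carries a certificate that needs no assumption on $Q$. It has the optimal order by Proposition 2. It is weaker than Theorem 3, since mass may be moved as well as removed and we do not find the best constant. The proof, in Appendix B.4, does not use Theorem 1.

**Theorem 5** (Validity of E-KSD-Boot). *For each $\alpha\in(0,1/2)$ there is a constant $C_\alpha$, depending on $\alpha$ alone, with the following property. For all $n$, $\theta$ and $Q$, if $\mathrm{KSD}(R,P)\ge\theta$ for every $R\in\mathcal V_{C_\alpha/n}(Q)$, then E-KSD-Boot rejects with probability at most $\alpha$.*

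## 4 Two-Sample Certificates with MMD

Now let $\xi(x)=k(x,\cdot)$, and suppose that we also observe an independent sample $Y_1,\dots,Y_m$ from $P$. We label the samples so that $n\le m$. The kernel may be unbounded, as it is for the energy distance. Since both distributions are unknown, we trim both, as in Inouzhe (2026):
$$
\mathrm{MMD}_\varepsilon(Q,P)=\inf\{\mathrm{MMD}(R,S):\ R\in\mathcal T_\varepsilon(Q),\ S\in\mathcal T_\varepsilon(P)\}.
$$

### 4.1 A Dirichlet-Weighted Test

Split $\{1,\dots,m\}$ in advance into nonempty blocks $I_1,\dots,I_n$, and set
$$
\xi_i=\xi(X_i)-\frac1{|I_i|}\sum_{j\in I_i}\xi(Y_j),\qquad p_{n,m}=\Pr_W\Big(\Big\|\sum_{i=1}^nW_i\xi_i\Big\|\ge\theta\Big).
$$
The *E-MMD-Dir* test rejects if $p_{n,m}\le\alpha$. The next result is proved in Appendices B.1 and B.2.

**Theorem 6** (Validity of E-MMD-Dir). *Let $\theta>0$ and $\varepsilon\in(0,1)$.*

1. *If $(1-\varepsilon)^n\le\alpha_*$ and $\mathrm{MMD}_\varepsilon(Q,P)\ge\theta$, then $p_{n,m}$ satisfies (5). Hence the test has level $\alpha$ when $\varepsilon=\varepsilon_n$ and $\alpha\le\alpha_*$.*
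2. *If $\sup_xk(x,x)=\infty$, every test of level $\alpha$ for this null has power at most $\alpha(1-\varepsilon)^{-n}$.*

**Remark 6.1** (Bounded kernels). If $\Delta=\sup_{x,y}\|\xi(x)-\xi(y)\|$ is finite, trimming moves an embedding by at most $\varepsilon\Delta$. Running the test at margin $\theta-2\Delta\varepsilon_n$ then gives level $\alpha$ for the original problem (1).

**Remark 6.2** (Power). Suppose $m=rn$ for a fixed integer $r$, with equal blocks. The $\xi_i$ are then i.i.d. with mean $\mu_Q-\mu_P$, so part 1 of Theorem 4 and the expansion in part 2 apply to them. The variance is $\sigma^2=\mathrm{Var}_Qf+r^{-1}\mathrm{Var}_Pf$ with $f=(\mu_Q-\mu_P)/\theta$. This is the asymptotic variance of $\sqrt n\,\mathrm{MMD}(Q_n,P_m)$. Unequal blocks keep validity but can lose some efficiency.

### 4.2 The Multinomial Bootstrapped Test

For the test of Liu and Gandy, each distribution is perturbed according to its own sample size. The proof is in Appendix B.4.

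**Theorem 7** (Validity of E-MMD-Boot). *Let $\alpha\in(0,1/2)$. If $\mathrm{MMD}(R,S)\ge\theta$ for all $R\in\mathcal V_{C_\alpha/n}(Q)$ and $S\in\mathcal V_{C_\alpha/m}(P)$, then E-MMD-Boot rejects with probability at most $\alpha$.*

## 5 Selecting the Equivalence Margin from the Data

Liu and Gandy propose choosing $\theta$ from the data. A confidence bound makes any such choice legitimate; see Koobs and Koning (2026) for a general treatment of this idea. Let $\hat\theta$ be the conditional $(1-\alpha)$-quantile of $\|\sum_iW_i\xi(X_i)\|$.

**Corollary 8.** *For every $Q$, $n$ and $\alpha\in(0,\alpha_*]$,*
$$
\Pr\big(\mathrm{KSD}_{\varepsilon_n}(Q,P)\le\hat\theta\big)\ge1-\alpha.
$$

Indeed, if $\hat\theta$ is smaller than $\theta_0=\mathrm{KSD}_{\varepsilon_n}(Q,P)$, then E-KSD-Dir rejects a true null at margin $\theta_0$.

All margins above $\hat\theta$ are therefore certified at once. At the 5% level, a sample of size 500 supports a statement about 99.4% of $Q$. A statement about 99% of $Q$ is available from $n=299$ onwards.

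## 6 Examples

The examples below are analytic and involve no simulation.

### 6.1 Gaussian Mean-Shift Models

Liu and Gandy observe that E-KSD-Normal rejects too often for small Gaussian mean shifts. Relaxing the claim by $O(1/n)$ does not repair this. The proof is in Appendix B.5.

**Proposition 9.** *Let $\alpha=0.05$, $P=\mathcal N(0,1)$, $Q^{(n)}=\mathcal N(1.5/\sqrt n,1)$ and $\theta_n=1.49/\sqrt n$. Use the IMQ kernel with a sufficiently large fixed bandwidth $\lambda$. For any $\delta_n=o(n^{-1/2})$ and all large $n$, every $R\in\mathcal V_{\delta_n}(Q^{(n)})$ has $\mathrm{KSD}(R,P)\ge\theta_n$. Nevertheless, E-KSD-Normal rejects with probability greater than $0.15$ for all large $n$.*

### 6.2 Two-Point Distributions

Theorem 3 holds for every feature map. In that generality, both the restriction on $\alpha$ and the Dirichlet weights matter. Let $\xi$ take the real values $0$ and $1$, with $Q(\xi=1)=q>\varepsilon$. The trimmed discrepancy is then $1-(1-q)/(1-\varepsilon)$.

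**The range of levels is sharp.** Take $\varepsilon=\varepsilon_n$, $\theta=1-\alpha^{1/(n-1)}$ and $1-q=(1-\varepsilon)(1-\theta)$, so that the null holds. A sample with no ones has $p_n=0$. A sample with a single one has $p_n=(1-\theta)^{n-1}=\alpha$. Since $nq\to2\log(1/\alpha)$, these samples have limiting probability
$$
\alpha^2\big(1+2\log(1/\alpha)\big).
$$
This exceeds $\alpha$ for every $\alpha\in(\alpha_*,1)$.

**Multinomial weights cannot be used in (4).** Take $\alpha=0.05$, $1-q=0.9/n$ and $\theta=1-0.99/n$. The null holds for all $\varepsilon\le1/11$. A resampled mean reaches $\theta$ only if no zero is drawn. When the sample has at least three zeros, this has conditional probability below $e^{-3}<0.05$. The limiting rejection probability is thus at least $\Pr(\mathrm{Poisson}(0.9)\ge3)>0.062$, even with 9% of the mass trimmed.

## 7 Conclusion

With an unbounded kernel, $n$ observations can certify equivalence for a fraction $\alpha^{1/n}$ of the distribution, and no larger fraction can be certified with power approaching one. At this fraction, Dirichlet weights give finite-sample validity together with the local power of the normal test. We leave three questions open.

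- **Multinomial weights.** We do not know whether E-KSD-Boot is itself valid under $H_0^{\varepsilon_n}$ at the usual levels. The example in Section 6.2 concerns a less conservative test.
- **Unequal samples.** Theorem 6 is sharp for a common trimming fraction. It would be useful to trim the better-sampled distribution by only $1-\alpha^{1/m}$.
- **Data-dependent kernels.** Assumption 1 allows a bandwidth chosen on a pilot sample. It excludes the median heuristic computed on the test sample.

## Appendix A Supplementary Results

Appendix A.1 proves the scalar inequality behind both Dirichlet-weighted tests. Appendix A.2 relates trimming to clipping. Appendix A.3 treats the multinomial bootstrap.

### A.1 Removing the Extra Dirichlet Weight

**Lemma 10.** *For $z\in[0,\infty)^n$, the function $G(s)=\Pr_W\big(\sum_iW_iz_i\le e^s\big)$ is log-concave on $\mathbb R$.*

*Proof.* For $n=1$, $G$ is the indicator of an interval. Let $n\ge2$, and relabel so that $z_1$ is the smallest coordinate. The vector $(\log W_2,\dots,\log W_n)$ has density proportional to
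$$
\exp\Big(\sum_{i\ge2}t_i\Big)\,\mathbf 1\Big\{\sum_{i\ge2}e^{t_i}<1\Big\},
$$
which is log-concave. In these coordinates, the event defining $G(s)$ is
$$
z_1e^{-s}+\sum_{i\ge2}(z_i-z_1)e^{t_i-s}\le1.
$$
The coefficients are nonnegative, so this set is convex in $(t,s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and integrating out $t$ gives the claim. ∎

The next lemma is the source of $\alpha_*$. Inequality (6) in its proof is a tail comparison for weighted sums of two exponential variables, of the kind studied by Bock et al. (1987).

**Lemma 11.** *Let $G:\mathbb R\to[0,1]$ be nondecreasing and log-concave, and let $\mathcal E$ be a standard exponential variable. If $L>0$ and $e^L\ge1+2L$, then*
$$
\mathbb E\,G(\mathcal E-L)\le\max\{G(0),\,e^{-L}\}.
$$

*Proof.* If $G$ vanishes on $(-\infty,0)$, the left side is at most $\Pr(\mathcal E\ge L)=e^{-L}$. Otherwise $G$ is positive near $0$, so $\log G$ has a supergradient $a\ge0$ at $0$.

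Put $u=\max\{G(0),e^{-L}\}$. Then
$$
G(s)\le\min\{1,ue^{as}\}\le u\min\{e^L,e^{as}\}.
$$
It suffices to show that
$$
J(a):=\mathbb E\min\{e^L,\,e^{a(\mathcal E-L)}\}\le1. \tag{6}
$$
Clearly $J(0)=1$. For $a\notin\{0,1\}$, splitting the integral at $L+L/a$ gives
$$
J(a)=\frac{e^{-aL}-ae^{-L/a}}{1-a}.
$$
The function $J$ is continuous and satisfies $J(a)=J(1/a)$, so we may assume $0<a<1$. Then (6) is equivalent to $\psi(a)\ge0$, where
$$
\psi(a)=\log(1-e^{-aL})-\log a-\log(1-e^{-L/a}).
$$
Since $\psi(1)=0$, it is enough to prove $\psi'\le0$. Let
$$
\kappa(x)=\frac{e^x-1-x}{x}=\sum_{j\ge1}\frac{x^j}{(j+1)!}.
$$
Differentiation gives
$$
a\psi'(a)=\frac1{1+\kappa(aL)}+\frac1{1+\kappa(L/a)}-1=\frac{1-\kappa(aL)\,\kappa(L/a)}{(1+\kappa(aL))(1+\kappa(L/a))}.
$$
The Cauchy–Schwarz inequality, applied to the series, gives $\kappa(aL)\kappa(L/a)\ge\kappa(L)^2$. Finally, $\kappa(L)\ge1$ is exactly the condition $e^L\ge1+2L$. ∎

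**Proposition 12.** *Let $\varepsilon\in(0,1)$ satisfy $(1-\varepsilon)^n\le\alpha_*$, and let $v\ge0$. Let $Z_1,\dots,Z_n$ be independent and nonnegative, with $\mathbb EZ_i\le(1-\varepsilon)v$. Then $\pi=\Pr_W(\sum_iW_iZ_i\le v)$ satisfies*
$$
\Pr(\pi\le u)\le\max\{u,(1-\varepsilon)^n\},\qquad u\in[0,1].
$$

*Proof.* If $v=0$, then $\pi=1$ almost surely. Otherwise rescale so that $v=1$. Write $1-\varepsilon=e^{-L/n}$. The condition $e^{-L}\le\alpha_*$ implies $e^L\ge1+2L$.

The weights in $K_n$ can be written as $(D_1,\dots,D_n)=(1-D_0)W$, with $D_0\sim\mathrm{Beta}(1,n)$ independent of $W$. Since $(1-D_0)^n$ is uniform, $1-D_0=e^{-\mathcal E/n}$ for a standard exponential variable $\mathcal E$.

Fix the data, and let $G$ be the function of Lemma 10 for $z=Z$, so that $G(0)=\pi$. Lemma 11, applied to $s\mapsto G(s/n)$, gives
$$
K_n\Big(\frac Z{1-\varepsilon}\Big)=\mathbb E_{\mathcal E}\,G\Big(\frac{\mathcal E-L}n\Big)\le\max\{\pi,e^{-L}\}.
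$$
Hence $\pi\le u$ implies $K_n(Z/(1-\varepsilon))\le\max\{u,e^{-L}\}$. The variables $Z_i/(1-\varepsilon)$ have mean at most one, so Theorem 1 completes the proof. ∎

### A.2 From Trimming to Clipping

The following is a form of the representation of Rockafellar and Uryasev (2000). We include the proof because our trimmings must be embeddable, while $Q$ need not be.

**Lemma 13.** *Let $\varepsilon\in(0,1)$, $f\in\mathcal H$ and $w=\langle f,\xi\rangle$. Suppose $\int w\,dR\ge\tau$ for all $R\in\mathcal T_\varepsilon(Q)$, where $\tau\in\mathbb R$. Then there is $b\ge\tau$ with*
$$
\mathbb E_Q(b-w)_+\le(1-\varepsilon)(b-\tau).
$$

*Proof.* Let $b$ be a $(1-\varepsilon)$-quantile of $w$ under $Q$. Choose $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $\{w<b\}$ and to $0$ on $\{w>b\}$, with $\int\chi\,dQ=1-\varepsilon$.

Put $A_M=\{\|\xi\|\le M\}$, and fix $M_0$ with $\int_{A_{M_0}}(1-\chi)\,dQ>0$. Define
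$$
\chi_M=\chi\mathbf 1_{A_M}+c_M(1-\chi)\mathbf 1_{A_{M_0}},
$$
where $c_M\ge0$ is chosen so that $\int\chi_M\,dQ=1-\varepsilon$. Then $c_M\to0$, so $\chi_M\,dQ/(1-\varepsilon)$ belongs to $\mathcal T_\varepsilon(Q)$ for large $M$. Therefore
$$
(1-\varepsilon)(b-\tau)\ge\int\chi_M(b-w)\,dQ=\int_{A_M}(b-w)_+\,dQ+O(c_M).
$$
Monotone convergence gives the inequality, which in turn forces $b\ge\tau$. ∎

### A.3 A Scalar Bound for the Multinomial Bootstrap

We use the Berry–Esseen theorem, whose constant is less than one (Shevtsova, 2010), in the following form. Suppose a sum of independent centred variables, each bounded in absolute value by $M$, has standard deviation $s>0$. Then the standardized sum is within $M/s$ of $\mathcal N(0,1)$ in Kolmogorov distance.

**Lemma 14.** *For $\alpha\in(0,1/2)$ there is $C_\alpha$ with the following property. Let $T$ be a sum of independent variables $Z_i\in[0,1]$ that form one or two i.i.d. groups. Let $T^*$ be the sum after independent multinomial resampling within each group, and let $\Pr^*$ denote probability given the data. Then*
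$$
\Pr\big\{\Pr{}^*(T^*\ge\mathbb ET-C_\alpha)\le\alpha\big\}\le\alpha.
$$

*Proof.* Write $z=z_{1-\alpha}>0$, $\zeta_i=\mathbb EZ_i-Z_i$ and $S=\sum_i\zeta_i$. Let $s^2=\mathrm{Var}\,T$, and let $\hat s^2$ be the conditional variance of $T^*$.

*Step 1.* Let $c=\min_{[-1,z]}\varphi$ and $C_1=2/c$. We claim that, for all data,
$$
\Pr{}^*(T^*-T\ge z\hat s-C_1)>\alpha.
$$
If $C_1\ge(z+1)\hat s$, the probability is at least $1/2$ by Cantelli's inequality. Otherwise the Berry–Esseen theorem bounds it below by
$$
1-\Phi(z-C_1/\hat s)-1/\hat s\ge\alpha+(cC_1-1)/\hat s>\alpha.
$$
Set $C_\alpha=C_1+C_2$, with $C_2$ chosen below. The event in the lemma then implies
$$
S>z\hat s+C_2. \tag{7}
$$

*Step 2.* Let $c'=\varphi\big(z+1/(2\sqrt\alpha)\big)$. Choose $C_2$ so large that
$$
C_2\sqrt\alpha\ge\max(1,z)\qquad\text{and}\qquad C_3:=C_2-3z-z^2/2\ge12/c'.
$$
If $s\le C_2\sqrt\alpha$, then (7) has probability at most $\alpha$ by Chebyshev's inequality. Assume from now on that $s>C_2\sqrt\alpha$.

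Let $S_g$ be the sum of the $\zeta_i$ in group $g$, and let $n_g$ be the size of that group. Then $\hat s^2=s^2+U-H$, where
$$
U=\sum_i\zeta_i^2-s^2,\qquad H=\sum_gS_g^2/n_g.
$$
We have $\mathbb EU^2\le s^2$ and $\mathbb EH\le1/2$. So the event $\Omega=\{U^2\le s^3,\ H\le s\}$ fails with probability at most $2/s$.

The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$ holds for $x\ge-1$. On $\Omega$ it gives
$$
\hat s\ge s+\frac{U-H}{2s}-\frac{(U-H)^2}{2s^3}\ge s+\frac U{2s}-3.
$$
Put $S'=S-zU/(2s)$. This is a sum of independent centred variables bounded by $2$. Its standard deviation $s'$ satisfies $|s'-s|\le z/2$, so $s/2\le s'\le2s$. On $\Omega$, inequality (7) implies $S'>zs'+C_3$.

Since $C_3/(2s)\le1/(2\sqrt\alpha)$, the probability of (7) is at most
$$
1-\Phi\Big(z+\frac{C_3}{2s}\Big)+\frac4s+\frac2s\le\alpha-\frac{c'C_3}{2s}+\frac6s\le\alpha.\qquad∎
$$

## Appendix B Proofs

We repeatedly use the following form of the separation theorem. If a nonempty convex set $A\subset\mathcal H$ misses the open ball of radius $\theta$ about $0$, then some unit vector $f$ satisfies $\langle f,a\rangle\ge\theta$ for all $a\in A$.

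### B.1 Proof of Proposition 2 and Theorem 6(2)

Fix a test $\phi$, a distribution $Q_0$ and $\varepsilon'\in(\varepsilon,1)$. For large $M$, let $Q_0^M$ be $Q_0$ conditioned on $\{\|\xi\|\le M\}$. Choose $x$ with $(\varepsilon'-\varepsilon)\|\xi(x)\|\ge\theta+2M$, and set
$$
Q=(1-\varepsilon')Q_0^M+\varepsilon'\delta_x.
$$
Every $R\in\mathcal V_\varepsilon(Q)$ puts mass at least $\varepsilon'-\varepsilon$ on $x$, and its remaining mass on $\{\|\xi\|\le M\}$. Hence $\|\mu_R\|\ge\theta+M$, and $Q$ satisfies both versions of the null. It follows that
$$
\alpha\ge\mathbb E_Q\phi\ge(1-\varepsilon')^n\,\mathbb E_{Q_0^M}\phi.
$$
Let $M\to\infty$, so that $Q_0^M\to Q_0$ in total variation, and then let $\varepsilon'\downarrow\varepsilon$.

For two samples from $(Q_0,P_0)$, also replace $P_0$ by $P_0^M$. The embeddings of its trimmings have norm at most $M$. So $(Q,P_0^M)$ satisfies the null, and the same argument applies. ∎

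### B.2 Proof of Theorem 3 and Theorem 6(1)

*One sample.* Separation gives a unit vector $f$ such that $w=\langle f,\xi\rangle$ has $\int w\,dR\ge\theta$ for all $R\in\mathcal T_\varepsilon(Q)$. Take $b$ from Lemma 13 with $\tau=\theta$, and set
$$
Z_i=(b-w(X_i))_+,\qquad v=b-\theta.
$$
Then $\mathbb EZ_i\le(1-\varepsilon)v$. If $\sum_iW_iZ_i\le v$, then
$$
\Big\|\sum_iW_i\xi(X_i)\Big\|\ge\sum_iW_iw(X_i)\ge b-\sum_iW_iZ_i\ge\theta.
$$
Thus $p_n\ge\Pr_W(\sum_iW_iZ_i\le v)$, and Proposition 12 gives (5).

*Two samples.* The set of differences $\mu_R-\mu_S$ over trimmings is convex, so separation again gives a unit vector $f$. With $w=\langle f,\xi\rangle$, put
$$
\tau_1=\inf_{R\in\mathcal T_\varepsilon(Q)}\int w\,dR,\qquad\tau_2=\inf_{S\in\mathcal T_\varepsilon(P)}\int(-w)\,dS.
$$
Neither infimum is $+\infty$ and $\tau_1+\tau_2\ge\theta$, so both are finite. Apply Lemma 13 to $(Q,w,\tau_1)$ and $(P,-w,\tau_2)$ to obtain $b_1$ and $b_2$. Set $v=b_1+b_2-\theta\ge0$ and
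$$
Z_i=(b_1-w(X_i))_++\frac1{|I_i|}\sum_{j\in I_i}(b_2+w(Y_j))_+.
$$
The $Z_i$ are independent and nonnegative, with $\mathbb EZ_i\le(1-\varepsilon)v$. Moreover, $\langle f,\xi_i\rangle\ge b_1+b_2-Z_i$. As before, $p_{n,m}\ge\Pr_W(\sum_iW_iZ_i\le v)$, and Proposition 12 applies. ∎

### B.3 Proof of Theorem 4

Write $\mu=\mu_Q$, $\hat\mu=\mu_{Q_n}$, $\xi_i=\xi(X_i)$ and $\mu^W=\sum_iW_i\xi_i$. Since $\sum_i\mathbb EW_i^2=2/(n+1)$,
$$
\mathbb E\|\mu^W-\mu\|^2=\frac{2V}{n+1}. \tag{8}
$$

*Part 1.* If $\|\mu\|<\theta$, then (8) and Chebyshev's inequality give
$$
\mathbb Ep_n\le\frac{2V}{(n+1)(\theta-\|\mu\|)^2}.
$$
If $\|\mu\|>\theta$, the same bound holds for $\mathbb E(1-p_n)$. Apply Markov's inequality, using $1-\alpha\ge\alpha$ in the second case.

*Part 2.* Let $f=\mu/\theta$. For every $y\in\mathcal H$,
$$
0\le\|\mu+y\|-\theta-\langle f,y\rangle\le\frac{\|y\|^2}{2\theta}. \tag{9}
$$
Write $W_i=\mathcal E_i/\sum_j\mathcal E_j$ with independent standard exponential variables. Put $w_i=w(X_i)$, with sample mean $\bar w$. By (8) and (9),
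$$
\sqrt n\,(\|\mu^W\|-\theta)=\sqrt n\,\bar w+\frac{n^{-1/2}\sum_i(\mathcal E_i-1)(w_i-\bar w)}{n^{-1}\sum_j\mathcal E_j}+\rho_n,
$$
where $\mathbb E|\rho_n|\to0$.

Almost surely, $\max_i|w_i-\bar w|=o(\sqrt n)$ and the sample variance of the $w_i$ tends to $\sigma^2$. By Lindeberg's theorem, the middle term converges conditionally to $\mathcal N(0,\sigma^2)$, as in Lo (1987). The limit is continuous, so the convergence of distribution functions is uniform. Hence $p_n=\Phi(\sqrt n\,\bar w/\sigma)+o_P(1)$.

For E-KSD-Normal, we have $\sqrt n(\|\hat\mu\|^2-\theta^2)=2\theta\sqrt n\,\bar w+o_P(1)$ and
$$
r_i=\frac{n\langle\xi_i,\hat\mu\rangle-\|\xi_i\|^2}{n-1}. \tag{10}
$$
Since $\hat\mu\to\mu$ and $n^{-3}\sum_i\|\xi_i\|^4\le n^{-3}(\sum_i\|\xi_i\|^2)^2\to0$, we obtain $n^{-1}\sum_i(r_i-\langle\xi_i,\mu\rangle)^2\to0$. Thus $\hat\sigma\to2\theta\sigma$. With probability tending to one, both tests therefore reject exactly when $\sqrt n\,\bar w/\sigma<z_\alpha$.

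*Part 3.* We follow the standard argument for local power (van der Vaart, 1998, Chapters 6, 15 and 25). Write $Q_g^{(n)}=(1-g/\sqrt n)\,Q$. The log-likelihood ratio of the sample with respect to $Q$ is
$$
-n^{-1/2}\sum_ig(X_i)-\tfrac12\mathbb E_Qg^2+o_P(1).
$$
The sequence is therefore contiguous. By Le Cam's third lemma, $\sqrt n\,\bar w/\sigma\to\mathcal N(-h,1)$ under it. Part 2 now gives the limiting power $\Phi(z_\alpha+h)$.

The threshold $\gamma$ of E-KSD-Boot is at least the $(1-\alpha)$-quantile of $|\langle f,\mu_{Q_n^*}-\hat\mu\rangle|$. The bootstrap central limit theorem gives $\sqrt n\,\gamma\ge\sigma z_{1-\alpha/2}-o_P(1)$. By (9), rejection then requires $\sqrt n\,\bar w/\sigma<z_{\alpha/2}+o_P(1)$, which proves the bound for that test.

For optimality, take a bounded $\tilde w$ with $\mathbb E_Q\tilde w=0$ and $\mathbb E_Q[\tilde ww]>0$. Take $c>\mathbb E_Q[gw]/\mathbb E_Q[\tilde ww]$, and put $g'=g-c\tilde w$. Under $Q_{g'}^{(n)}$, the mean of $w$ is a positive constant times $n^{-1/2}$.

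For large $n$ we have $Q/2\le Q_{g'}^{(n)}\le2Q$. The argument for (3) then shows that trimming by $\varepsilon_n$ changes this mean by $o(n^{-1/2})$. So, for large $n$, every trimming $R$ satisfies $\langle f,\mu_R\rangle=\theta+\int w\,dR\ge\theta$, and $Q_{g'}^{(n)}$ satisfies $H_0^{\varepsilon_n}$.

Under this null sequence, the log-likelihood ratio of the sample for $Q_g^{(n)}$ converges to $\mathcal N(-t^2/2,t^2)$, where $t=c\|\tilde w\|_{L^2(Q)}$. By the Neyman–Pearson lemma, tests of level $\alpha$ have limiting power at most $\Phi(z_\alpha+t)$. Let $c$ decrease to its lower bound, and then let $\tilde w\to w$ in $L^2(Q)$. This gives $t\to h$. ∎

### B.4 Proof of Theorems 5 and 7

Take $C_\alpha$ from Lemma 14. We treat both theorems together, with one or two groups. Group $g$ has distribution $Q^g$ and size $n_g$.

Separation gives a unit vector $f$. Put $w_1=\langle f,\xi\rangle$ and, if there is a second group, $w_2=-w_1$. The numbers
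$$
t_g=\inf\Big\{\int w_g\,dR:\ R\in\mathcal V_{C_\alpha/n_g}(Q^g)\Big\}
$$
satisfy $\sum_gt_g\ge\theta$ and are therefore finite.

Let $a_g$ be the essential infimum of $w_g$ under $Q^g$. We claim that $a_g$ is finite, and that some $b_g\ge a_g$ satisfies
$$
\mathbb E_{Q^g}\min(w_g,b_g)\ge t_g+C_\alpha(b_g-a_g)/n_g. \tag{11}
$$
Write $\varepsilon=C_\alpha/n_g$. Note that $a_g$ is the infimum of $\int w_g\,dR'$ over embeddable $R'\ll Q^g$. If $\varepsilon\ge1$, then $t_g=a_g$, and we take $b_g=a_g$.

If $\varepsilon<1$, let $\tau$ be the infimum of $\int w_g\,dR$ over $R\in\mathcal T_\varepsilon(Q^g)$. The mixtures $(1-\varepsilon)R+\varepsilon R'$ belong to $\mathcal V_\varepsilon(Q^g)$. Hence $t_g\le(1-\varepsilon)\tau+\varepsilon a_g$, and both $\tau$ and $a_g$ are finite. Lemma 13 gives $b_g\ge\tau\ge a_g$ with
$$
\mathbb E_{Q^g}\min(w_g,b_g)\ge(1-\varepsilon)\tau+\varepsilon b_g\ge t_g+\varepsilon(b_g-a_g).
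$$
This proves (11).

Let $\rho=\max_g(b_g-a_g)/n_g$. If $\rho=0$, then $\sum_ga_g\ge\theta$. The empirical discrepancy is then at least $\theta$ almost surely, and the test does not reject.

If $\rho>0$, assign to each observation $x$ in group $g$ the value
$$
Z=\frac{\min(w_g(x),b_g)-a_g}{n_g\rho}\in[0,1].
$$
Define $T$ and $T^*$ as in Lemma 14, and let $D^*$ be the discrepancy computed from the resampled data. By the definition of $Z$ and by (11),
$$
D^*\ge\sum_ga_g+\rho T^*,\qquad\sum_ga_g+\rho\,\mathbb ET\ge\theta+C_\alpha\rho.
$$
Thus $T^*\ge\mathbb ET-C_\alpha$ implies $D^*\ge\theta$.

When either test rejects, the triangle inequality gives $\Pr^*(D^*\ge\theta)\le\alpha$, and hence $\Pr^*(T^*\ge\mathbb ET-C_\alpha)\le\alpha$. By Lemma 14, this happens with probability at most $\alpha$. ∎

### B.5 Proof of Proposition 9

Here $\xi(x)=-xk(x,\cdot)+\partial_xk(x,\cdot)$, and $e=k(0,\cdot)$ is a unit vector. Gaussian integration by parts gives
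$$
\mu_{Q^{(n)}}=-1.5\,n^{-1/2}\,\mathbb E_{Q^{(n)}}k(X,\cdot). \tag{12}
$$

*The null holds.* The function $w(x)=-\langle e,\xi(x)\rangle=xk(x,0)-\partial_xk(x,0)$ is bounded. By (12), every $R\in\mathcal V_{\delta_n}(Q^{(n)})$ satisfies
$$
\mathrm{KSD}(R,P)\ge\int w\,dR\ge1.5\,n^{-1/2}\,\mathbb E_{Q^{(n)}}k(X,0)-2\delta_n\|w\|_\infty.
$$
For large $\lambda$ we have $1.5\,\mathbb E_Pk(X,0)>1.49$, so the right side eventually exceeds $\theta_n$.

*The test rejects too often.* Write $\xi(x)=-xe+\beta(x)$. Since $\|k(x,\cdot)-e\|\le|x|/\lambda$ and $\|\partial_xk(x,\cdot)\|=1/\lambda$, we have $\|\beta(x)\|\le(1+x^2)/\lambda$. By (12), $\sqrt n\,\|\mathbb E\beta(X)\|\le1.5\,\mathbb E|X|/\lambda$.

Put $A=\sqrt n\,\mathrm{KSD}(Q_n,P)$ and $Y=\sqrt n\,\bar X\sim\mathcal N(1.5,1)$. These bounds give, for an absolute constant $C$,
$$
\mathbb E(A-|Y|)^2\le\mathbb E\Big\|n^{-1/2}\sum_i\beta(X_i)\Big\|^2\le C/\lambda^2.
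$$
From (10) and $\|\xi(x)\|^2=x^2+\lambda^{-2}$, we also obtain
$$
\sqrt n\,\hat\sigma\le2A\sqrt{1+\lambda^{-2}}+o_P(1).
$$
The test rejects when $A^2+z_{0.95}\sqrt n\,\hat\sigma<1.49^2$. Therefore
$$
\liminf_{\lambda\to\infty}\ \liminf_{n\to\infty}\ \Pr(\text{reject})\ge\Pr\big(Y^2+2z_{0.95}|Y|<1.49^2\big).
$$
The last event contains $\{|Y|<0.57\}$, which has probability $\Phi(-0.93)-\Phi(-2.07)>0.156$. ∎
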